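# Risk estimators are optimal among efficient anomaly detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised anomaly detection learns from several samples that contain anomalies in different proportions. Risk-based methods combine these samples into an unbiased estimate of the classification risk, and it has been unknown whether an efficient method can use them better. We answer this question for classes that are linearly separable with a margin, for every collection of samples with known contamination rates. First, we show that one pass of stochastic gradient descent on suitably weighted risk estimators attains an explicit error rate. Second, assuming subexponential hardness of Learning with Errors, we prove that no polynomial-time method, shallow or deep, improves on this rate by more than a polylogarithmic factor once the inverse margin is at least polylogarithmic. Third, we determine the rate attainable with unlimited computation, which can be quadratically smaller. As a consequence, labeled anomalies can be statistically redundant and computationally indispensable. At anomaly rate $\pi_n$ and with ample clean normal data, an anomaly hidden in the unlabeled sample is worth about one labeled anomaly to an unrestricted method, but only a fraction $\pi_n$ of one to an efficient method.

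## 1 Introduction

Anomaly detection (AD) seeks a rule that separates normal instances from rare, atypical ones. In the semi-supervised setting, the learner has a positive (normal) sample $(\mathcal P)$, a small negative (anomalous) sample $(\mathcal N)$, and an unlabeled sample $(\mathcal U)$ in which a fraction $\pi_n$ of the points are anomalies. Hien et al. (2023) approach this problem with the risk estimators of positive-unlabeled (PU) learning (du Plessis et al., 2015; Kiryo et al., 2017; Sakai et al., 2017). They prove estimation error bounds that decay like the inverse square roots of the three sample sizes.

Such bounds leave two questions open. The first is whether a risk estimator, which only adds and subtracts empirical losses, extracts everything the samples offer. The second is why labeled anomalies help so much (Görnitz et al., 2013; Ruff et al., 2020). In the shallow experiments of Hien et al., $(\mathcal U)$ holds about nineteen times as many anomalies as $(\mathcal N)$. Yet the methods that use $(\mathcal N)$ outperform the PU methods, by a wide margin when $\pi_n$ is small.

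Both questions have precise answers once running time is taken into account. We work with classes separated by a margin $D^{-1/2}$, and we let every training point have its own known contamination rate. This covers the three samples above, as well as impure normal data, unreliable anomaly labels, and any number of unlabeled batches.

**Contributions** We prove the following results.

- We give a single-pass risk-based method whose weights solve a least squares problem. The value of that problem controls the false alarm rate and the miss rate simultaneously (Theorem 1).

- Our main result is that this method is optimal among all efficient methods, up to polylogarithmic factors, for every collection of samples (Theorem 2). It assumes subexponential hardness of Learning with Errors (LWE) and places no restriction on the form of the detector. The hard distributions are built from the dual solution of the same least squares problem.

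- We determine the optimal error without a time limit, up to one logarithm (Theorem 3).

- We compute the value of a labeled anomaly (Corollaries 1 and 2). Suppose that anomalies are rare and that $n_p\ge n_n$, where $n_p,n_n,n_u$ are the three sample sizes. Up to polylogarithmic factors, accurate detection becomes possible when $n_n+\pi_n\min(n_p,n_u)$ reaches $D$. It becomes efficiently possible when $n_n+\pi_n^2\min(n_p,n_u)$ reaches $D$. Below the second threshold, efficient methods have a worst-case AUC (area under the ROC curve) of at most $1/2+o(1)$.

**Organization** Section 2 fixes the model, and Section 3 describes the method. Section 4 states the upper and lower bounds and specializes them to three samples. Sections 5, 6 and 7 contain related work, limitations and the conclusion. The proofs are in the supplementary material.

## 2 Background on risk estimators

Let $p_p$ and $p_n$ be the distributions of the normal and anomalous classes on the unit ball of $\mathbb R^d$. The points may be feature vectors. For an integer $D\ge64$, let $\mathcal M(D)$ be the set of pairs $(p_p,p_n)$, in any dimension, for which some $w^*$ with $\|w^*\|^2\le D$ satisfies

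$$\langle w^*,x\rangle\ge1\quad p_p\text{-a.s.},\qquad \langle w^*,x\rangle\le-1\quad p_n\text{-a.s.}$$

**Training data** A *design* is a known vector $(\theta_1,\dots,\theta_n)\in[0,1]^n$ whose entries are not all equal. Write $\bar\theta_j=1-\theta_j$. The learner observes independent points

$$x_j\sim\bar\theta_j\,p_p+\theta_j\,p_n,\qquad j=1,\dots,n.$$

Let $\pi_p,\pi_n>0$, with $\pi_p+\pi_n=1$, be the class priors at test time. The *three-sample design* has $n_p$ entries equal to $0$, $n_n$ entries equal to $1$, and $n_u$ entries equal to $\pi_n$.

**Errors** The false alarm rate, the miss rate and the misclassification rate of a decision function $g$ are

$$I_p(g)=p_p(g\le0),\qquad I_n(g)=p_n(g\ge0),\qquad I(g)=\pi_pI_p(g)+\pi_nI_n(g).$$

For independent $X\sim p_p$ and $X'\sim p_n$, let $\mathrm{AUC}(g)=\Pr[g(X)>g(X')]+\frac12\Pr[g(X)=g(X')]$. Then $1-\mathrm{AUC}\le I_p+I_n$. Since the constant classifiers have errors $\pi_p$ and $\pi_n$, our rates take the form

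$$\mathcal E(\alpha,\beta)=\min\{\pi_p,\ \pi_n,\ \pi_p\alpha+\pi_n\beta\}.$$

The symbol $\asymp$ hides absolute constants, and $\log$ is to base 2.

**Risk estimators** We use the modified Huber loss, given by $\ell(z)=\max\{0,1-z\}^2$ for $z\ge-1$ and $\ell(z)=-4z$ otherwise. It is convex, it dominates the zero-one loss, and

$$\ell'(z)^2\le\min\{16,\,4\ell(z)\}.\tag{1}$$

Put $\mathcal R_p^+(w)=\mathbb E_{p_p}\ell(\langle w,x\rangle)$ and $\mathcal R_n^-(w)=\mathbb E_{p_n}\ell(-\langle w,x\rangle)$. The sums $\sum_ju_j\ell(\langle w,x_j\rangle)$ and $\sum_jv_j\ell(-\langle w,x_j\rangle)$ are unbiased for these two risks when

$$\sum_ju_j\bar\theta_j=1,\quad\sum_ju_j\theta_j=0,\qquad\quad\sum_jv_j\theta_j=1,\quad\sum_jv_j\bar\theta_j=0.\tag{2}$$

The unbiased estimator of Hien et al. (2023) is a special case. It takes $v_j=1/n_n$ on $(\mathcal N)$ and $v_j=0$ elsewhere. For a parameter $a\in(0,1)$, it takes $u_j$ equal to $(1-a)/n_p$ on $(\mathcal P)$, to $a/(\pi_pn_u)$ on $(\mathcal U)$, and to $-a\pi_n/(\pi_pn_n)$ on $(\mathcal N)$.

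## 3 The proposed anomaly detection method

**Choice of the weights** Suppose that $\mathcal R_n^-(w)$ is of order $\epsilon$. By (1), the squared gradient of $\ell(-\langle w,x\rangle)$ has mean $O(1)$ on normal points and $O(\epsilon)$ on anomalies. This suggests defining, for $S\subseteq\{1,\dots,n\}$ and $\epsilon>0$,

$$V_n(\epsilon;S)=\min_v\sum_{j\in S}v_j^2(\bar\theta_j+\epsilon\theta_j),\qquad V_p(\epsilon;S)=\min_u\sum_{j\in S}u_j^2(\theta_j+\epsilon\bar\theta_j).\tag{3}$$

The minima are over weights supported on $S$ that satisfy (2), and they are infinite if no such weights exist. We omit $S$ when it is the full index set.

**Proposition 1.** *Let*

$$J_n(\epsilon,\rho)=\sum_{j=1}^n\frac{(\epsilon\theta_j-\rho\bar\theta_j)^2}{\bar\theta_j+\epsilon\theta_j},\qquad J_n(\epsilon)=\min_{\rho\in\mathbb R}J_n(\epsilon,\rho).\tag{4}$$

*Then $J_n(\epsilon)=\epsilon^2/V_n(\epsilon)$, and the minimum is attained at some $\rho\ge0$. The function $J_n(\epsilon)$ increases continuously and strictly from $0$ to $\infty$, and $J_n(\epsilon)\le n\epsilon$. The same holds for $J_p$, defined by exchanging $\theta_j$ and $\bar\theta_j$.*

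We may therefore define $\epsilon_p$ and $\epsilon_n$ by

$$J_p(\epsilon_p)=D,\qquad J_n(\epsilon_n)=D.\tag{5}$$

These numbers depend only on $D$ and the design. In the three-sample design, the minimizer of $V_p(\epsilon_p)$ prescribes the parameter $a$ above:

$$\frac a{1-a}=\frac{\pi_p^2\epsilon_p/n_p}{(\pi_n+\epsilon_p\pi_p)/n_u+\pi_n^2/n_n}.$$

**Optimization** Some weights are negative, so the empirical objective may be negative and nonconvex. We avoid both difficulties by using each point at most once, so that only the convexity of the population risk matters. Call $S$ *good* if

$$V_p(\epsilon_p;S)\le4\epsilon_p^2/D\quad\text{and}\quad V_n(\epsilon_n;S)\le4\epsilon_n^2/D.$$

Every superset of a good set is good.

**Algorithm 1.** Let $t_0=\lfloor n/2\rfloor$.

1. Draw a uniformly random ordering $j_1,\dots,j_n$ and put $S_t=\{j_t,\dots,j_n\}$. Redraw until $S_{t_0+1}$ is good. After $\lceil\log n\rceil$ failures, return $\hat g=0$.

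2. Set $w_1=0$. For $t=1,\dots,t_0$, let $u$ and $v$ attain $V_p(\epsilon_p;S_t)$ and $V_n(\epsilon_n;S_t)$, and put
$$f_t(w)=|S_t|\Big(\frac{u_{j_t}}{\epsilon_p}\ell(\langle w,x_{j_t}\rangle)+\frac{v_{j_t}}{\epsilon_n}\ell(-\langle w,x_{j_t}\rangle)\Big),\qquad w_{t+1}=w_t-\frac D{32n}\nabla f_t(w_t).$$

3. Return $\hat g=\langle\bar w,\cdot\rangle$, where $\bar w$ is the average of $w_1,\dots,w_{t_0}$.

The weights are obtained from two $2\times2$ matrices (Appendix A.1), which are updated as points are removed. The pass takes $O(nd)$ arithmetic operations.

## 4 Risk bounds

**Theorem 1 (Upper bound).** *Suppose that $\epsilon_p,\epsilon_n\le1$. For every pair in $\mathcal M(D)$, Algorithm 1 satisfies*

$$\mathbb E\,I_p(\hat g)\le150\,\epsilon_p,\qquad\mathbb E\,I_n(\hat g)\le150\,\epsilon_n.$$

*Hence, for every design and every prior, either Algorithm 1 or a constant classifier has $\mathbb E\,I\le150\,\mathcal E(\epsilon_p,\epsilon_n)$ on all of $\mathcal M(D)$.*

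**Lower bound for efficient methods** A *method of size $T$* is a randomized Boolean circuit with at most $T$ gates. It reads the training points and one test point $x$, and it outputs a binary number $\hat g(x)$. The design, the prior and $D$ may be built into the circuit. Any polynomial-time procedure for training and evaluating a detector gives a method of polynomial size. Our hard inputs have dimension $D$ and rational coordinates of $O(\log D)$ bits.

We use the following instance of the subexponential LWE assumption (Regev, 2009). Appendix B recalls the definition.

**Assumption 1.** There are $c>0$ and $k_0$ with the following property. For every $k\ge k_0$, some distribution $\chi$ on $\{-k,\dots,k\}$ is such that no circuit of size $2^{k^c}$ has advantage more than $1/k$ against LWE with dimension $k$, modulus $k^5(k^5+3k)$, and secret and noise drawn from $\chi$.

**Theorem 2 (Optimality among efficient methods).** *Under Assumption 1, there is a constant $C$ such that the following holds for every design and every prior. If $T\ge n+D$ and $D\ge(\log T)^C$, then for every method of size $T$ some pair in $\mathcal M(D)$, in dimension $D$, has*

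$$\mathbb E\,I(\hat g)\ \ge\ \frac{\mathcal E(\epsilon_p,\epsilon_n)}{(\log T)^C}.$$

The idea of the proof is as follows. LWE provides a distribution concentrated on thin parallel slabs whose direction is computationally hidden. A slightly different modulus provides a second distribution, with the same hidden direction, that covers all of these slabs except one. We declare the second distribution normal and the uncovered slab anomalous. Quadratic features then separate the classes with a margin.

The reduction cannot produce repeated draws from the anomalous slab alone. It can draw from all slabs together, which adds unwanted normal points in proportion to $\theta_j$. We place a fixed amount of these points, proportional to a parameter $\rho$, in the normal class itself. The remaining discrepancy between real and simulated data is then controlled by the dual objective $J_n(\epsilon,\rho)$ in (4). This is why the two bounds match for every design.

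**Unlimited computation** Put

$$\Theta_p=\sum_j\bar\theta_j,\qquad\Theta_n=\sum_j\theta_j,\qquad h=1-\frac{\sum_j\sqrt{\theta_j\bar\theta_j}}{\sqrt{\Theta_p\Theta_n}},\qquad\delta_p=\frac D{h\Theta_p},\qquad\delta_n=\frac D{h\Theta_n}.$$

Here $h>0$ by the Cauchy–Schwarz inequality, because the $\theta_j$ are not all equal.

**Theorem 3 (Statistical rate).** *For every design and every prior:*

*(i) An exhaustive search attains $\mathbb E[I_p/\delta_p+I_n/\delta_n]\le3\ln(3n)$ on all of $\mathcal M(D)$.*

*(ii) Every method, whatever its running time, has $\sup_{\mathcal M(D)}\mathbb E\,I\ge2^{-12}\,\mathcal E(\delta_p,\delta_n)$.*

**The three-sample design** Assume that $\pi_n\le1/2$. Put $m_p=n_p/\pi_p$, $m_n=n_n/\pi_n$ and $m_u=n_u$. For two indices $y,y'\in\{p,n,u\}$, let $\Delta_{yy'}=D/\min(m_y,m_{y'})$, with $D/0=\infty$.

**Corollary 1.** *In the three-sample design, the efficient and the statistical rates are*

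$$\mathcal E(\epsilon_p,\epsilon_n)\asymp\min\big\{\pi_n,\ \Delta_{pn},\ \sqrt{\pi_p\Delta_{pu}},\ \sqrt{\pi_n\Delta_{nu}}\big\},$$

$$\mathcal E(\delta_p,\delta_n)\asymp\min\big\{\pi_n,\ \Delta_{pn},\ \Delta_{pu},\ \Delta_{nu}\big\}.$$

Thus an efficient method pays a square root whenever it uses the unlabeled sample in place of a labeled one, although the classes are perfectly separable.

**Corollary 2 (The value of labeled anomalies).** *In the three-sample design with $n_p\ge n_n$, let*

$$N_{\rm stat}=n_n+\pi_n\min(n_p,n_u),\qquad N_{\rm eff}=n_n+\pi_n^2\min(n_p,n_u).$$

*(i) Exhaustive search has $\mathbb E\,\mathrm{AUC}\ge1-12D\ln(3n)/N_{\rm stat}$ on $\mathcal M(D)$.*

*(ii) If $N_{\rm eff}\ge2D$, then Algorithm 1 has $\mathbb E\,\mathrm{AUC}\ge1-300\sqrt{2D/N_{\rm eff}}$ on $\mathcal M(D)$.*

*(iii) Under the hypotheses of Theorem 2, suppose that $\pi_n\le(\log T)^{-C}$ and $N_{\rm eff}\le D(\log T)^{-C}$. Then every method of size $T$ has $\mathbb E\,\mathrm{AUC}\le\frac12+\frac1{\log T}$ on some pair in $\mathcal M(D)$.*

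Consider labeled data that follow the class priors, so that $m_p=m_n=m\le n_u$, as in the experiments of Hien et al. (2023). Both rates in Corollary 1 are then of order $\min\{\pi_n,D/m\}$. Now delete the labeled anomalies. The statistical rate does not change, but the efficient rate becomes $\min\{\pi_n,\sqrt{D/m}\}$. When $m$ lies well between $D/\pi_n$ and $D/\pi_n^2$, this deletion lowers the best efficient guarantee on the AUC from nearly $1$ to nearly $1/2$.

## 5 Related work

**Risk-based methods** Unbiased risk estimators were developed for PU data by du Plessis et al. (2015), for three samples by Sakai et al. (2017), and for two unlabeled samples by Lu et al. (2019). Kiryo et al. (2017) and Hien et al. (2023) treat negative empirical risks. Niu et al. (2016) compare upper bounds for different pairs of samples, and Hirose et al. (2026) seek risk rewrites of smaller variance. These comparisons stay within the family of risk estimators. Least squares weights under the constraints (2) are classical for mixtures with varying concentrations (Maiboroda & Sugakova, 2012). Our analysis of gradient descent adapts the self-bounding argument of Srebro et al. (2010).

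**Statistical limits** Fast rates for separable PU learning go back to Liu et al. (2002), and Mansouri & Ben-David (2025) prove lower bounds. Theorem 3 extends this benchmark to arbitrary designs for margin classes. Its upper bound combines sample compression (Littlestone & Warmuth, 1986) with the Hellinger argument of Barron & Cover (1991).

**Computational limits** The closest work is that of Diakonikolas et al. (2023) on margin halfspaces with symmetric label noise. They give an efficient learner that reaches error $\epsilon$ with $\tilde O(D/\epsilon^2)$ examples. They also show that the factor $\epsilon^{-2}$ is necessary for statistical query algorithms and low-degree tests, with a weaker dependence on $D$; see also Diakonikolas & Zarifis (2024). Diakonikolas et al. (2025) prove a similar statistical query bound for regression with a small fraction of noiseless inliers. Symmetric noise corresponds to one design in our model, with $\theta_j\in\{\eta,1-\eta\}$. Hardness for that design does not imply hardness once a clean sample of one class is available, which is the usual situation in AD. Theorem 2 covers all designs and all efficient methods, and its dependence on $D$ is tight up to the polylogarithmic factor.

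Yi et al. (2016) show, in the statistical query model, that better labels narrow a computational gap for sparse Gaussian mixtures. Tradeoffs between samples and time under hardness assumptions appear in Decatur et al. (1999) and Daniely et al. (2013). Hidden parallel slabs originate in Diakonikolas et al. (2017) and were linked to lattices by Bruna et al. (2021). The passage from such slabs to halfspaces through polynomial features is taken from Diakonikolas et al. (2022) and Tiegel (2023). Their problems stay hard with any polynomial number of examples. Ours becomes easy at a polynomial threshold, and the two-modulus construction and the simulation based on (4) are what locate it.

## 6 Limitations

The upper bounds assume a margin and known contamination rates. Theorem 2 is conditional on Assumption 1, and its exponent $C$ is large. Some lower bound on $D$ is needed there, because exhaustive search takes polynomial time when $D$ is constant.

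All rates are worst-case, and the hard distributions are artificial. Corollary 2 agrees with the pattern observed by Hien et al. (2023), but it does not show that computational hardness causes this pattern on their benchmarks. We report no experiments.

## 7 Conclusion

For margin-separable classes, we have determined the error attainable from any collection of contaminated samples, with and without a limit on computation. Risk estimators can fall far short of the statistical optimum, yet under LWE no efficient method does substantially better. Labeled anomalies close this gap, even when they do not improve the statistical rate. It remains open whether the same rates hold with unknown contamination rates, and which conditions on the normal class remove the gap.

# Supplementary material

## A Technical proofs

### A.1 Proof of Proposition 1

Put

$$\omega_j=\bar\theta_j+\epsilon\theta_j,\qquad\varphi_j=\omega_j^{-1/2}(\bar\theta_j,\ \epsilon\theta_j)^\top,\qquad F_S=\sum_{j\in S}\varphi_j\varphi_j^\top.$$

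The matrix $F$ of the full index set is invertible, because the $\theta_j$ are not all equal. In the variables $\tilde v_j=v_j\sqrt{\omega_j}$, problem (3) minimizes $\|\tilde v\|^2$ subject to $\sum_{j\in S}\tilde v_j\varphi_j=(0,\epsilon)^\top$. When $F_S$ is invertible, the solution is $\tilde v_j=\varphi_j^\top F_S^{-1}(0,\epsilon)^\top$, and

$$V_n(\epsilon;S)=\epsilon^2(F_S^{-1})_{22}.\tag{6}$$

On the other hand, $J_n(\epsilon,\rho)=F_{22}-2\rho F_{12}+\rho^2F_{11}$. Its minimum is attained at $\rho=F_{12}/F_{11}\ge0$ and equals $1/(F^{-1})_{22}$. This proves the identity and the continuity.

By (3), $V_n(\epsilon)/\epsilon$ is nonincreasing, so $J_n(\epsilon)/\epsilon$ is positive and nondecreasing. Finally, $J_n(\epsilon)\le J_n(\epsilon,0)\le\epsilon\sum_j\theta_j\le n\epsilon$. The remaining claims follow. ∎

### A.2 Proof of Theorem 1

Proposition 1 gives $\epsilon_p,\epsilon_n\ge D/n$. Hence $n\ge D\ge64$ and $t_0\ge0.49n$.

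**Lemma 1.** *For a uniformly random ordering, $S=S_{t_0+1}$ is good with probability at least $1/2$.*

*Proof.* Use the notation of A.1 with $\epsilon=\epsilon_n\le1$. Then $\omega_j\le1$ and $\|\varphi_j\|^2\le\omega_j\le1$. We have $1/(F^{-1})_{22}=D$. Since $\epsilon_p\le1$, we also have

$$\frac1{(F^{-1})_{11}}=\min_\rho\sum_j\frac{(\bar\theta_j-\rho\theta_j)^2}{\omega_j}\ge J_p(1)\ge D.$$

Thus $\|F^{-1}\|\le\operatorname{tr}F^{-1}\le2/D$. The positive semidefinite matrices $Y_j=F^{-1/2}\varphi_j\varphi_j^\top F^{-1/2}$ have rank one, have trace at most $2/D$, and sum to the identity. Therefore $\sum_j\|Y_j\|_{\rm F}^2\le4/D$.

The indicators of the events $j\in S$ have mean at least $1/2$, variance at most $1/4$, and nonpositive covariances. Since $\operatorname{tr}(Y_jY_{j'})\ge0$,

$$\mathbb E\Big\|\sum_{j\in S}Y_j-\mathbb E\sum_{j\in S}Y_j\Big\|_{\rm F}^2\le\frac1D.$$

By Markov's inequality, $F_S\succeq F/4$ with probability at least $1-16/D$. In that case (6) gives $V_n(\epsilon_n;S)\le4\epsilon_n^2/D$. The same argument applies to $V_p$, and $32/D\le1/2$. ∎

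Let $\Phi=\mathcal R_p^+/\epsilon_p+\mathcal R_n^-/\epsilon_n$. This function is convex and nonnegative, and $\Phi(w^*)=0$. First consider a single uniformly random ordering, without redrawing, and run step 2 for as long as $S_t$ is good. Let $\mathbb 1_t$ be the indicator that $S_t$ is good. It is nonincreasing in $t$ and is determined by $j_1,\dots,j_{t-1}$.

Condition on the first $t-1$ indices and their points, and suppose that $\mathbb 1_t=1$. Then $j_t$ is uniform on $S_t$, and the unused points keep their laws. By (2), the conditional mean of $\nabla f_t(w_t)$ is $\nabla\Phi(w_t)$. By (1),

$$\mathbb E_{x_j}\ell'(-\langle w_t,x_j\rangle)^2\le16\bar\theta_j+4\theta_j\mathcal R_n^-(w_t)\le(\bar\theta_j+\epsilon_n\theta_j)\Big(16+\frac{4\mathcal R_n^-(w_t)}{\epsilon_n}\Big),$$

and the analogous bound holds for the other loss. Since $S_t$ is good, the conditional mean of $\|\nabla f_t(w_t)\|^2$ is at most

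$$2n\cdot\frac4D\big(32+4\Phi(w_t)\big)=\frac{8+\Phi(w_t)}\eta,\qquad\text{where }\eta=\frac D{32n}.$$

Expanding $\|w_{t+1}-w^*\|^2$ and summing over the steps performed gives

$$\sum_{t\le t_0}\mathbb 1_t\langle\nabla f_t(w_t),w_t-w^*\rangle\le\frac D{2\eta}+\frac\eta2\sum_{t\le t_0}\mathbb 1_t\|\nabla f_t(w_t)\|^2.$$

Let $\Sigma=\mathbb E\sum_{t\le t_0}\mathbb 1_t\Phi(w_t)$, which is finite because the iterates are bounded. Taking expectations and using convexity, we get $\Sigma\le16n+4t_0+\Sigma/2$. Hence $\Sigma\le36n$.

If $S_{t_0+1}$ is good, then all the indicators equal one. By Lemma 1, the nonnegativity of $\Phi$ and Jensen's inequality,

$$\mathbb E[\Phi(\bar w)\mid S_{t_0+1}\text{ good}]\le2\Sigma/t_0\le147.$$

When step 1 succeeds, its ordering has exactly this conditional law and is independent of the data. Step 1 fails with probability at most $1/n\le\min(\epsilon_p,\epsilon_n)$. Since $I_p\le\mathcal R_p^+$ and $I_n\le\mathcal R_n^-$, the two bounds follow.

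For the last claim, note that $\mathcal E(\epsilon_p,\epsilon_n)=\min(\pi_p,\pi_n)$ whenever $\epsilon_p>1$ or $\epsilon_n>1$. ∎

### A.3 Proof of Theorem 2

**Parameters.** The proof wraps a circuit of size at most $T^2$ in the two simulators of Lemmas 3 and 4. For $k\le T$, the result has size at most $T^{C_1}$, where $C_1$ is an absolute constant. Let $k$ be the least integer with $k\ge\max\{k_0,10\log T\}$ and $2^{k^c}\ge T^{C_1}$. Choose $C$ so that $k^{77}\le(\log T)^C$ for all $T\ge64$. Then $k\ge60$ and $k^{77}\le D\le T$.

The simulators make each random choice from $O(\log T)$ fair bits. With enough bits this changes every output probability by at most $k^{-3}$, and the estimates below leave room for that error.

Write $[m]=\{0,\dots,m-1\}$, and set

$$q=k^5,\qquad q'=q+3k,\qquad K=k^3,\qquad H=k^2q.$$

**One block.** A *key* is a pair $(s,\tau)$, where $s\sim\chi^k$ and, independently, $\tau$ is uniform on $\{H,\dots,Kq-H-1\}$. For $(\xi,\zeta)\in\mathbb Z^k\times\mathbb Z$, define the residual

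$$r=\zeta-\langle s,\xi\rangle-\tau.$$

The key determines three distributions. In each of them, $e\sim\chi$ is drawn afresh.

- $B$: draw $\xi$ uniformly from $[q]^k$, and choose $\zeta$ so that $r=e$.
- $G$: draw $\xi$ uniformly from $[q]^k$. Draw $\zeta$ uniformly from the $K$ elements of $[Kq]$ with $r\equiv e\pmod q$.
- $A$: draw $\xi$ uniformly from $[q']^k$ and $l$ uniformly from $\{\pm1,\dots,\pm K\}$. Draw $\zeta$ uniformly from the $K$ elements of $[Kq']$ with $r\equiv e+lq\pmod{q'}$.

**Lemma 2.** *For every key, $G=\frac1KB+(1-\frac1K)B'$ for a distribution $B'$ that satisfies $B'\le3K\cdot A$ pointwise. Moreover, $|r|\le k$ under $B$, and $|r|\ge2k$ under $A$ and under $B'$.*

*Proof.* For $\xi\in[q]^k$ we have $|\langle s,\xi\rangle+e|\le k^2(q-1)+k\le H$. So the value of $\zeta$ with $r=e$ lies in $[Kq]$, and it is one of the $K$ choices in $G$. The other choices have $r=e+lq$ with $1\le|l|<K$. Let $B'$ choose uniformly among them. At such a point,

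$$B'(\xi,\zeta)=\frac{\chi(e)}{q^k(K-1)},\qquad A(\xi,\zeta)\ge\frac{\chi(e)}{q'^k\cdot2K\cdot K}.$$

Since $(q'/q)^k\le\exp(3k^{-3})$, the ratio is at most $3K$.

Under $A$ we have $r\equiv e-3kl\pmod{q'}$, and $2k\le|e-3kl|\le3k^4+k\le q'/2$. Hence $|r|\ge2k$. The same holds under $B'$, whose support lies in that of $A$. The claim for $B$ is immediate. ∎

**Lemma 3.** *Draw a key. Suppose that a circuit receives independent draws from $A$ and from $G$, together with one further independent point, the challenge. If its acceptance probabilities for a challenge from $A$ and a challenge from $B$ differ by more than $7/k$, then a polynomially larger circuit has advantage more than $1/k$ against LWE with modulus $qq'$.*

*Proof.* The simulator picks an anchor $(\xi_0,\zeta_0)$ uniformly from $[q]^k\times[Kq]$. It turns each input pair $(\mathbf a,b)$ into one draw, as follows.

- For $G$, it sets $\xi=(\mathbf a+\xi_0)\bmod q$. It draws $\zeta\in[Kq]$ uniformly subject to $\zeta\equiv b+\zeta_0\pmod q$.
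- For $A$, it sets $\xi=(\mathbf a+\xi_0)\bmod q'$ and draws $l$. It draws $\zeta\in[Kq']$ uniformly subject to $\zeta\equiv b+\zeta_0+lq\pmod{q'}$.

The simulator has two modes. In mode $A$, the challenge is one more simulated draw from $A$. In mode $B$, the challenge is $(\xi_0,\zeta_0+e)$ with a fresh $e\sim\chi$.

Suppose that the inputs are LWE samples with secret $s$, and put $\tau=\zeta_0-\langle s,\xi_0\rangle$. Both $q$ and $q'$ divide the modulus. So, given $(s,\xi_0,\tau)$, the draws are independent with the laws $G$ and $A$ defined by $(s,\tau)$. These laws do not depend on $\xi_0$.

Given $(s,\xi_0)$, the value $\tau$ is uniform on $Kq$ consecutive integers that include $\{H,\dots,Kq-H-1\}$. It falls in this range with probability exactly $1-2/k$. Conditionally on that event, $(s,\tau)$ has the law of a key, and $\xi_0$ is uniform and independent of it. The challenge of mode $B$ is then an independent draw from $B$. Hence each mode reproduces the corresponding experiment of the lemma within total variation distance $2/k$.

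Now suppose that the inputs are uniform. The draws are then uniform on $[q]^k\times[Kq]$ or on $[q']^k\times[Kq']$, and they are independent of the anchor. The two modes differ only in the law of an independent challenge. The total variation distance between these two laws is at most

$$\frac k{Kq}+1-\Big(\frac q{q'}\Big)^{k+1}\le\frac1{k^7}+\frac{3(k+1)}{k^4}\le\frac1{2k}.$$

If both modes had advantage at most $1/k$ against LWE, the difference in the statement would be at most $2(2/k+1/k)+1/k=7/k$. ∎

**Many blocks.** The next lemma connects the construction to the design.

**Lemma 4.** *Let $\beta\in(0,1]$ and $\rho\in[0,k^{-4}]$ satisfy $J_n(\beta,\rho)\le Dk^{-76}$. There are a random pair $(p_p,p_n)\in\mathcal M(D)$ in dimension $D$ and a distribution $p_\circ$ with $p_n\ge\beta p_\circ$ that have the following property. Given the training data, no circuit of size $T^2$ distinguishes a challenge drawn from $p_p$ from a challenge drawn from $p_\circ$ with advantage more than $10/k$.*

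*Proof.* *Construction.* For a point $(\xi,\zeta)\in[q']^k\times[Kq']$, put $z=(\xi,\zeta,1)$. Then $\|z\|^2\le4k^{16}$, so the feature vector $\psi=z\otimes z/(4k^{16})$ lies in the unit ball. For a key, put $\bar s=(-s,1,-\tau)$ and

$$W=4k^{14}\big(\bar s\otimes\bar s-2k^2\,\mathbf e\otimes\mathbf e\big),$$

where $\mathbf e$ is the last basis vector of $\mathbb R^{k+2}$. Then $\langle W,\psi\rangle=r^2/k^2-2$. By Lemma 2, this is at most $-1$ under $B$ and at least $2$ under $A$ and $B'$. Since $\|\bar s\|^2\le2k^{16}$, we have $\|W\|\le k^{31}$.

Let $M=\lfloor D/k^{63}\rfloor$. In $\mathbb R^D$, reserve $M$ disjoint blocks of $(k+2)^2$ coordinates and one further basis vector $\mathbf e_0$. Give the blocks independent keys, and let $A_i,B_i,B'_i,G_i$ be the resulting laws of $\psi$ in block $i$. Define

$$p_p=\frac1M\sum_{i=1}^M\Big[\big(1-(K-1)\rho\big)A_i+(K-1)\rho B'_i\Big],\qquad p_\circ=\frac1M\sum_{i=1}^MB_i.$$

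Let $p_n$ be $\beta p_\circ$ plus a point mass $1-\beta$ at $\mathbf e_0$. Let $w^*$ have coordinate $-1$ along $\mathbf e_0$ and equal $W_i$ on block $i$. It separates the classes as required, and $\|w^*\|^2\le1+Mk^{62}\le D$. We also record that

$$(K-1)\rho\le1/k,\qquad J_n(\beta,\rho)/M\le k^{-12}.\tag{7}$$

*Simulation.* Under both hypotheses, the challenge lies in a uniformly random block $i$. Condition on $i$. The simulator draws the keys of all other blocks itself. For block $i$ it has only draws from $A=A_i$ and $G=G_i$.

Put $\omega_j=\bar\theta_j+\beta\theta_j$, and let $J^{(j)}=(\beta\theta_j-\rho\bar\theta_j)^2/\omega_j$ be the $j$th term of $J_n(\beta,\rho)$. The restriction of the law of $x_j$ to block $i$ is $\nu_j/M$, where

$$\nu_j=\bar\theta_j\big(1-(K-1)\rho\big)A+\bar\theta_j(K-1)\rho B'+\beta\theta_jB.$$

The measure $\nu_j$ has the known mass $\omega_j$. The simulator leaves the law of $x_j$ unchanged outside block $i$. It replaces $\nu_j$ by a nonnegative combination $\nu'_j$ of $A$ and $G$ with the same mass. We bound the effect of this replacement for fixed keys, in two cases.

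*Case 1: $(K-1)\beta\theta_j\le\bar\theta_j$.* Take

$$\nu'_j=\big(\bar\theta_j-(K-1)\beta\theta_j\big)A+K\beta\theta_jG.$$

By Lemma 2 the terms in $B$ cancel, and

$$\nu'_j-\nu_j=(K-1)(\beta\theta_j-\rho\bar\theta_j)(B'-A).$$

We have $\nu_j\ge\bar\theta_jA/2\ge\omega_jA/4$. Lemma 2 also gives $\sum(B'-A)^2/A\le3K$, where the sum runs over the support of $A$. So the $\chi^2$-divergence of the simulated law of $x_j$ from its true law is at most $12K^3J^{(j)}/M$. The same bound holds for the Kullback–Leibler divergence.

*Case 2: $(K-1)\beta\theta_j>\bar\theta_j$.* Take $\nu'_j=\omega_jA$. Here $\omega_j\le K\beta\theta_j$, and (7) gives $\rho\bar\theta_j\le\beta\theta_j/2$. Hence $J^{(j)}\ge\omega_j/(4K^2)$. The total variation distance between the two laws of $x_j$ is at most $\omega_j/M\le4K^2J^{(j)}/M$.

Given the keys, the points are independent. Apply Pinsker's inequality to the points of Case 1 and the triangle inequality to those of Case 2. By (7), the true and the simulated training sets are within total variation distance

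$$\sqrt{6K^3k^{-12}}+4K^2k^{-12}\le\frac1{2k}.$$

Finally, a challenge from $p_\circ$ in block $i$ has law $B$. A challenge from $p_p$ in block $i$ has a law within distance $(K-1)\rho\le1/k$ of $A$. By Lemma 3 and Assumption 1, the advantage is at most $7/k$ on simulated data. On true data it is therefore at most $10/k$. ∎

**Conclusion of the proof.** Apply Lemma 4 to the circuit that accepts when the score $\hat g$ of the challenge is positive. Averaging over the pair, the data and the random bits, we obtain

$$\mathbb E\,I_n/\beta\ \ge\ \mathbb E\,p_\circ(\hat g>0)\ \ge\ 1-\mathbb E\,I_p-10/k.$$

Thus $\mathbb E[I_p+I_n/\beta]\ge1/2$, and some fixed pair satisfies

$$\mathbb E\,I\ge\tfrac12\min\{\pi_p,\pi_n\beta\}.\tag{8}$$

The same statement holds with the two classes exchanged.

It remains to choose $\beta$ and $\rho$. Put $\kappa=k^{-76}$. Since $\bar\theta_j+\kappa\epsilon\theta_j\ge\kappa(\bar\theta_j+\epsilon\theta_j)$, definition (4) gives

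$$J_n(\kappa\epsilon,\kappa\rho)\le\kappa J_n(\epsilon,\rho),\tag{9}$$

and likewise for $J_p$. Let $\epsilon=\min\{1,\epsilon_n\}$. By Proposition 1, some $\rho_0\ge0$ has $J_n(\epsilon,\rho_0)\le D$.

If $\rho_0\le1$, then by (9) Lemma 4 applies with $(\beta,\rho)=(\kappa\epsilon,\kappa\rho_0)$. Inequality (8) gives $\mathbb E\,I\ge\frac12\min\{\pi_p,\kappa\pi_n\epsilon\}$.

If $\rho_0>1$, we use $\bar\theta_j+\epsilon\theta_j\le1$ to obtain

$$J_p(1,\epsilon/\rho_0)=\sum_j\Big(\bar\theta_j-\frac\epsilon{\rho_0}\theta_j\Big)^2\le\frac{J_n(\epsilon,\rho_0)}{\rho_0^2}\le D.$$

Lemma 4 then applies with the classes exchanged and $(\beta,\rho)=(\kappa,\kappa\epsilon/\rho_0)$. It gives $\mathbb E\,I\ge\frac12\min\{\pi_n,\kappa\pi_p\}$.

In both cases, some pair has $\mathbb E\,I\ge\frac\kappa2\min\{\pi_p,\pi_n,\pi_n\epsilon_n\}$. By symmetry, some pair has $\mathbb E\,I\ge\frac\kappa2\min\{\pi_p,\pi_n,\pi_p\epsilon_p\}$. The larger of these bounds is at least $\frac\kappa4\mathcal E(\epsilon_p,\epsilon_n)$, and $\kappa/4\ge k^{-77}\ge(\log T)^{-C}$. ∎

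### A.4 Proof of Theorem 3

**(i)** Let $y_j\in\{\pm1\}$ be the unobserved class of $x_j$. A *description* is a list of at most $D$ signed indices. It defines the signed sum $w$ of the corresponding points, and the classifier $g$ that equals $+1$ where $\langle w,x\rangle>0$ and $-1$ elsewhere. There are at most $(2n+1)^D$ descriptions.

On points of the unit ball with $y_j\langle w^*,x_j\rangle\ge1$, the perceptron makes at most $\|w^*\|^2$ updates (Novikoff, 1962). Hence some description has $g(x_j)=y_j$ for all $j$.

Put $\lambda_j(+1)=\bar\theta_j/\Theta_p$ and $\lambda_j(-1)=\theta_j/\Theta_n$. Let $\hat g$ maximize $\prod_j\lambda_j(g(x_j))$ over all descriptions. Almost surely $\lambda_j(y_j)>0$ for every $j$, and

$$\Lambda(\hat g)\ge1,\qquad\text{where}\quad\Lambda(g)=\prod_j\sqrt{\lambda_j(g(x_j))/\lambda_j(y_j)}.$$

Fix a description and condition on the points it uses, so that $g$ is fixed. The factors of $\Lambda(g)$ at the unused indices are independent, with means $1-\gamma_j$, where

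$$\gamma_j=I_p(g)\Big(\bar\theta_j-\sqrt{\theta_j\bar\theta_j\Theta_p/\Theta_n}\Big)+I_n(g)\Big(\theta_j-\sqrt{\theta_j\bar\theta_j\Theta_n/\Theta_p}\Big)\le1.$$

The sum of $\gamma_j$ over all $j$ equals $\Gamma(g):=h\,(\Theta_pI_p(g)+\Theta_nI_n(g))$. So the product of the unused factors has conditional mean at most $\exp(D-\Gamma(g))$.

The factor at a used index is at most $1+\sqrt{\lambda_j(-y_j)/\lambda_j(y_j)}$. This bound depends only on $y_j$. Its mean is at most $1+2\sqrt n$, because $\theta_j\le\Theta_n\le n$ and $\bar\theta_j\le\Theta_p\le n$. Summing over descriptions gives

$$\mathbb E\exp\Gamma(\hat g)\le\sum_g\mathbb E\big[\Lambda(g)\exp\Gamma(g)\big]\le\big(3(2n+1)(1+2\sqrt n)\big)^D\le(3n)^{3D}.$$

Jensen's inequality yields $\mathbb E\,\Gamma(\hat g)\le3D\ln(3n)$, which is the claim.

**(ii)** Put

$$M=\lfloor D/16\rfloor,\quad\mu=\min\Big\{\frac M{16h},\Theta_p,\Theta_n\Big\},\quad\alpha=\frac\mu{\Theta_p},\quad\beta=\frac\mu{\Theta_n},\quad L=\lfloor1/\alpha\rfloor.$$

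Then $1/2\le L\alpha\le1$. Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{il}$ for $1\le i\le M$ and $0\le l\le L$, and let $x_{il}=(\mathbf e_0+\mathbf e_{il})/\sqrt2$. Draw $l_1,\dots,l_M$ independently and uniformly from $\{0,\dots,L\}$.

Let $p_n$ give mass $\beta/M$ to each $x_{il_i}$ and its remaining mass to $-\mathbf e_0$. Let $p_p$ give mass $\alpha/M$ to every other $x_{il}$ and its remaining mass to $\mathbf e_0$. The vector $w^*=\sqrt2(\mathbf e_0-2\sum_i\mathbf e_{il_i})$ has squared norm $2+8M\le D$ and shows that this pair is in $\mathcal M(D)$.

Change one $l_i$ from $l$ to $l'\ne l$. The squared Hellinger distance $\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ is subadditive over independent points. Between the two laws of the training set, it is therefore at most

$$\frac2M\sum_j\Big(\sqrt{\alpha\bar\theta_j}-\sqrt{\beta\theta_j}\Big)^2=\frac{4\mu h}M\le\frac14.$$

Their total variation distance is then at most $1/2$, and so

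$$\Pr[\hat g(x_{il})\ge0\mid l_i=l]+\Pr[\hat g(x_{il})\le0\mid l_i=l']\ge\tfrac12.$$

Averaging over $i$ and over $l\ne l'$ gives $\mathbb E[I_n/\beta+I_p/(L\alpha)]\ge1/2$. Thus $\sup\mathbb E\,I\ge\frac14\min\{\pi_p,\pi_n\beta\}$. By symmetry, $\sup\mathbb E\,I\ge\frac14\min\{\pi_n,\pi_p\alpha\}$.

If $\mu$ equals $\Theta_p$ or $\Theta_n$, one of these bounds is $\frac14\min\{\pi_p,\pi_n\}$. Otherwise $\alpha\ge\delta_p/512$ and $\beta\ge\delta_n/512$, since $M\ge D/32$. The claim follows in both cases. ∎

### A.5 Proof of Corollary 1

Minimizing (4) over $\rho$ in the three-sample design gives

$$J_n(\epsilon)=\epsilon n_n+\frac{\epsilon^2\pi_n^2}{\pi_p^2/n_p+(\pi_p+\epsilon\pi_n)/n_u},\tag{10}$$

where the fraction is zero if $n_pn_u=0$. Put $t=\pi_n\epsilon$. For $t\le\min(\pi_p,\pi_n)$, the right side of (10) is $\asymp tm_n+t^2\min(m_p,m_u)/\pi_p$. The formula for $J_p$ is symmetric. Since $\pi_n\le\pi_p$, solving (5) gives $\mathcal E(\epsilon_p,\epsilon_n)\asymp\max\{X,Y\}$, where

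$$X=\min\Big\{\pi_n,\frac D{m_n},\sqrt{\pi_p\Delta_{pu}}\Big\},\qquad Y=\min\Big\{\pi_n,\frac D{m_p},\sqrt{\pi_n\Delta_{nu}}\Big\}.$$

Because $\Delta_{pn}=\max\{D/m_p,D/m_n\}$, the quantity $\max\{X,Y\}$ is at least the claimed minimum and at most $\min\{\pi_n,\Delta_{pn}\}$. A minimum of two numbers is at most their geometric mean, so we also have $X\le\sqrt{\pi_n\Delta_{nu}}$ and $Y\le\sqrt{\pi_p\Delta_{pu}}$. Hence $\max\{X,Y\}$ equals the claimed minimum.

For the second formula, note that $h\le1-(1-h)^2\le2h$, and that

$$\Theta_n\big(1-(1-h)^2\big)=n_n+\frac{\pi_nn_pn_u}{n_p+\pi_pn_u}=\pi_n\Big(m_n+\frac{m_pm_u}{m_p+m_u}\Big).\tag{11}$$

So $\pi_n\delta_n\asymp D/\max\{m_n,\min(m_p,m_u)\}$, and symmetrically for $\pi_p\delta_p$. The smaller of the two denominators is the median of $m_p,m_n,m_u$. Finally, $D$ divided by this median equals $\min\{\Delta_{pn},\Delta_{pu},\Delta_{nu}\}$. ∎

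### A.6 Proof of Corollary 2

Since $n_p\ge n_n$, we have $2n_p\ge N_{\rm stat}\ge N_{\rm eff}$.

**(i)** By (11) and its symmetric version, $h\Theta_n\ge N_{\rm stat}/4$ and $h\Theta_p\ge n_p/2\ge N_{\rm stat}/4$. Apply Theorem 3(i) and $1-\mathrm{AUC}\le I_p+I_n$.

**(ii)** By (10), $J_n(\epsilon)\ge\epsilon^2N_{\rm eff}/2$ for $\epsilon\le1$. Its symmetric version gives $J_p(\epsilon)\ge\epsilon n_p$. Hence $\epsilon_p,\epsilon_n\le\sqrt{2D/N_{\rm eff}}\le1$, and Theorem 1 applies.

**(iii)** Take $k$ as in A.3, and add one normal point $X$ to the design. In the enlarged design,

$$J_n(1,0)=n_n+\pi_n^2n_u,\qquad J_n(1,\pi_n/\pi_p)\le n_n+4\pi_n^2(n_p+1).$$

The smaller of these is at most $4N_{\rm eff}+1\le5Dk^{-77}\le Dk^{-76}$. Also $\pi_n/\pi_p\le k^{-4}$. So Lemma 4 applies with $\beta=1$, in which case $p_\circ=p_n$.

Consider the circuit that trains on the original $n$ points and scores both $X$ and the challenge, using the same random bits. It accepts if $X$ has the higher score, and it breaks ties with a fair coin. For a challenge from $p_p$, it accepts with probability exactly $1/2$, by exchangeability. For a challenge from $p_n$, it accepts with probability $\mathbb E\,\mathrm{AUC}$, averaged over the random pair. By Lemma 4, some pair has

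$$\mathbb E\,\mathrm{AUC}\le\frac12+\frac{10}k\le\frac12+\frac1{\log T}.\qquad∎$$

## B Some definitions

**Definition 1 (LWE).** Fix a dimension $k$, a modulus $Q$ and a distribution $\chi$ on $\mathbb Z$. Draw a secret $s\sim\chi^k$. An *LWE sample* is a pair $(\mathbf a,\ \langle s,\mathbf a\rangle+e\bmod Q)$, where $\mathbf a$ is uniform on $\mathbb Z_Q^k$ and $e\sim\chi$. The *advantage* of a circuit is the absolute difference between its acceptance probabilities on independent LWE samples with a common secret and on independent uniform elements of $\mathbb Z_Q^k\times\mathbb Z_Q$.

In Assumption 1, one may take $\chi$ to be a discrete Gaussian of width $k^{2/3}$ truncated to $[-k,k]$. The modulus and the modulus-to-noise ratio are then polynomial in $k$. Drawing the secret from the noise distribution is the usual normal form of the problem (Applebaum et al., 2009; Brakerski et al., 2013). Reductions from worst-case lattice problems to decisional LWE are known for arbitrary moduli (Regev, 2009; Peikert et al., 2017). These facts support Assumption 1, but our proofs use only the assumption itself.
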